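# Softmax Leaves Little Choice: Hilbert Geometry Is Forced up to Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Hilbert distance has been proposed for measuring updates to softmax modules. It gives full weight to outcomes of negligible probability, so total variation or KL divergence might be expected to permit much larger steps. We ask which additional steps they permit at the current weights. For attention and for sufficiently sharp LM heads, the gain lies in one direction: rescaling the weights, which changes the temperature. With $n$ outcomes, the size of an update $\Delta$ at weights $W$ is governed by $\min_\lambda\{\|\Delta-\lambda W\|_{\mathcal H}+|\lambda|\log n\}$, where $\|\cdot\|_{\mathcal H}$ is the worst-case Hilbert distance. For attention, this holds at every query–key product. It is asymptotically exact when a query is not among its own keys, and otherwise loses an unavoidable factor of two. For an LM head with $V$ well-separated rows, it holds up to constants once the logit scale exceeds a multiple of $\log V$. For Gaussian heads, we locate a sharp transition at $\log V$. Under explicit conditions on the gradient, Muon, RowNorm, and the exact Hilbert step asymptotically solve the same KL steepest descent problem at three different logit scales.

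## 1 Introduction

A steepest descent method needs a notion of update size. Muon uses the largest RMS change in the output of a linear layer (Jordan et al., 2024). For a layer followed by softmax, Somasundaram et al. (2026a,b) use the largest Hilbert distance between the old and new output distributions. For the LM head, this gives a row diameter constraint, which RowNorm approximates. For attention, it gives the spectral constraint of Compositional Muon (Keigwin et al., 2026).

This choice looks pessimistic. Hilbert distance charges as much for changing the odds of two negligible outcomes as for changing those of the two likeliest. Somasundaram et al. (2026b) note this limitation and ask for a metric that keeps their guarantees with less sensitivity to rare outcomes. The most permissive way to keep their guarantee on probability redistribution is to constrain total variation itself.

Existing sharpness results do not say what this would gain. The bound $\mathrm{TV}\le\tanh(\mathcal H/4)$ of Cohen and Fausti (2023) is sharp when the starting logits can be chosen freely. An optimizer, however, knows its weights, and only the input is free. We therefore ask:

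> *At the current weights, which updates are safe in total variation or KL divergence but excluded by Hilbert distance?*

We make three contributions.

- We refine the bound above by discounting the temperature direction. The refinement applies to every softmax module whose logits are linear in its weights.
- For well-separated LM heads, we prove a converse up to constants, simultaneously for all updates. For Gaussian heads, we identify phases in which Muon, RowNorm, and the Hilbert step are asymptotically optimal.
- For attention, we prove a converse with sharp constants and no assumption on the weights.

Section 2 defines the trust regions, and Section 3 proves the refined bound. Sections 4 and 5 treat the two modules. The longer proofs appear in Appendix A.

## 2 Preliminaries on trust regions

A softmax module has weights $W$, inputs $x$ in a compact set, and logits $z_W(x)$ that are linear in $W$. Its output $p_W(x)=\mathrm{softmax}(z_W(x))$ has at most $n\ge2$ outcomes. Adding a vector $u$ to the logits moves the output by Hilbert distance $\operatorname{osc}(u)=\max_i u_i-\min_i u_i$. The Hilbert size of an update is therefore
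$$
\|\Delta\|_{\mathcal H}=\sup_x\operatorname{osc}(z_\Delta(x)).
$$
We compare it with two quantities that depend on the current weights:
$$
\mathrm{TV}_W(\Delta)=\sup_x \mathrm{TV}\bigl(p_W(x),p_{W+\Delta}(x)\bigr),
\qquad
F_W(\Delta)^2=\sup_x\operatorname{Var}_{p_W(x)}\bigl(z_\Delta(x)\bigr).
$$
The second is the worst-case Fisher size. The largest KL divergence produced by $t\Delta$ is $\tfrac12t^2F_W(\Delta)^2+O(t^3)$, so $F_W$ describes small KL trust regions. Pinsker's inequality gives
$$
F_W(\Delta)\ge2\limsup_{t\downarrow0}\mathrm{TV}_W(t\Delta)/t. \tag{1}
$$

**Two elementary facts.** For any nonempty set $S$ of outcomes,
$$
\mathrm{TV}(p,q)\ge p(S)\,\mathrm{TV}\bigl(p(\cdot\mid S),q(\cdot\mid S)\bigr). \tag{2}
$$
Indeed, if $p(S)\ge q(S)$, then $p(A)-q(A)\ge p(S)\,[p(A\mid S)-q(A\mid S)]$ for all $A\subseteq S$. In the other case, exchange $p$ and $q$.

The logistic function $\sigma$ satisfies
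$$
\sigma(\xi+b/2)-\sigma(\xi-b/2)=\frac{\sinh(b/2)}{\cosh(b/2)+\cosh\xi}. \tag{3}
$$
For $b\ge0$, this lies between $\tanh(b/4)/\cosh\xi$ and $\tanh(b/4)$.

## 3 Discounted Hilbert geometry of softmax

Doubling the logits $(0,a)$ produces Hilbert distance $|a|$. Yet it moves at most $(\log2)/4$ of the probability, however large $a$ is. To account for this, define the *discounted Hilbert seminorm*
$$
\mathcal N_W(\Delta)=\min_{\lambda\in\mathbb R}\bigl\{\|\Delta-\lambda W\|_{\mathcal H}+|\lambda|\log n\bigr\}. \tag{4}
$$
It agrees with $\|\Delta\|_{\mathcal H}$ when $\|W\|_{\mathcal H}\le\log n$. At larger weights, it lowers the price of rescaling $W$.

**Proposition 1.** *For all $W$ and $\Delta$, with $\mathcal N=\mathcal N_W(\Delta)$,*
$$
\mathrm{TV}_W(\Delta)\le\tanh(\mathcal N/4)+\frac{2\mathcal N}{\log n},
\qquad
F_W(\Delta)\le\Bigl(\frac12+\frac{\sqrt2}{\log n}\Bigr)\mathcal N .
$$

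*Proof.* Let $\lambda$ attain (4). Fix an input, and put $z=z_W(x)$ and $u=z_{\Delta-\lambda W}(x)$. The new logits are $(1+\lambda)z+u$. The first bound is trivial if $\mathcal N>\frac12\log n$, so for that bound we may assume $|\lambda|\le\frac12$.

If $\pi$ is the softmax of $z$ restricted to a nonempty set $A$, then
$$
\log\sum_{i\in A}e^{(1+\lambda)z_i}-(1+\lambda)\log\sum_{i\in A}e^{z_i}=\log\sum_{i\in A}\pi_i^{1+\lambda}.
$$
The right side is $-\lambda$ times a Rényi entropy, which lies in $[0,\log n]$. Apply this to a proper subset $A$ and to its complement. The log odds $\ell_A$ of $A$ then satisfy
$$
\bigl|\ell_A((1+\lambda)z+u)-(1+\lambda)\ell_A(z)\bigr|\le\operatorname{osc}(u)+|\lambda|\log n\le\mathcal N .
$$
By (3), this discrepancy moves the probability of $A$ by at most $\tanh(\mathcal N/4)$. Since $|\ell|\sigma'(\ell)\le\frac14$, multiplying the log odds by $1+\lambda$ moves it by at most $\frac14|\log(1+\lambda)|\le\frac12|\lambda|$. The first bound follows.

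For the second, draw $I$ from $p=\mathrm{softmax}(z)$ and set $Y=-\log p_I\ge0$. Then $\Pr(Y>\log n+t)\le e^{-t}$. Splitting $Y$ into $\min(Y,\log n)$ and $(Y-\log n)_+$ bounds its standard deviation by $\frac12\log n+\sqrt2$. This also bounds the standard deviation of $z_I$, and that of $u_I$ is at most $\frac12\operatorname{osc}(u)$. The triangle inequality finishes the proof. ∎

**Steepest descent gains one scalar.** For a gradient $G$, let $\Phi(G)=\sup\{-\langle G,E\rangle:\|E\|_{\mathcal H}\le1\}$ be the optimal decrease under the Hilbert constraint. Equation 4 gives
$$
\sup_{\mathcal N_W(\Delta)\le\varepsilon}-\langle G,\Delta\rangle
=\varepsilon\max\Bigl\{\Phi(G),\frac{|\langle G,W\rangle|}{\log n}\Bigr\}. \tag{5}
$$
The optimum is attained by a Hilbert step or by rescaling $W$ by $1\pm\varepsilon/\log n$. The next two sections show when no other substantial gain is available.

## 4 The LM head

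Here $z_W(h)=Wh$, where $W\in\mathbb R^{V\times d}$ has rows $w_i$, the input satisfies $\|h\|\le R$, and $n=V\ge3$. Somasundaram et al. (2026b) show that $\|\Delta\|_{\mathcal H}=RD(\Delta)$, where $D(\Delta)=\max_{i,j}\|\Delta_i-\Delta_j\|$ is the row diameter. Gradients satisfy $\mathbf 1^\top G=0$.

**Separated rows force the Hilbert constraint.** Some hypothesis on $W$ is needed. A token whose row lies in the interior of the convex hull of the others never has the largest logit at a nonzero input. We call $W$ *$\gamma$-neighborly*, with $\gamma>0$, if every pair $i\ne j$ has a unit vector $h_{ij}$ such that
$$
(w_i-w_j)^\top h_{ij}=0,
\qquad
(w_i-w_k)^\top h_{ij}\ge\gamma D(W)\quad\text{for all }k\notin\{i,j\}.
$$
Thus any two tokens can tie for first place with a margin. If $d/\log V\to\infty$, a Gaussian head has $\gamma=\frac12-o(1)$ with probability tending to one (Appendix A.2).

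**Theorem 2.** *Suppose $W$ is $\gamma$-neighborly and $\gamma RD(W)\ge3\log V$. Then every update satisfies*
$$
\mathrm{TV}_W(\Delta)\ge\min\Bigl\{\frac16,\frac{\gamma^3}{336}\mathcal N_W(\Delta)\Bigr\},
\qquad
F_W(\Delta)\ge\frac{\gamma^3}{168}\mathcal N_W(\Delta).
$$

Inputs at which $i$ and $j$ tie detect the part of $\Delta_i-\Delta_j$ perpendicular to $w_i-w_j$. This leaves one undetected scalar for each pair. Triangles force all these scalars to nearly agree, and their common value is the temperature change. Appendix A.1 gives the proof.

Let $\mathsf{RN}$ normalize each nonzero row. RowNorm attains at least $1/\sqrt2$ of the Hilbert optimum (Somasundaram et al., 2026b). Hence
$$
\Delta=-\frac{\varepsilon}{4R}\mathsf{RN}(G)-\frac{\varepsilon}{2\log V}\operatorname{sign}(\langle G,W\rangle)\,W
$$
has $\mathcal N_W(\Delta)\le\varepsilon$ and attains at least $1/(2\sqrt2)$ of (5). Under Theorem 2, this $O(Vd)$ update therefore solves the KL problem, and the total variation problem at any radius below $1/6$, within a factor depending only on $\gamma$.

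**The geometry changes at logit scale $\log V$.** We now absorb $R$ into the weights, so that $R=1$, and take
$$
w_i=\beta v_i,\qquad v_i\sim N(0,I_d/d)\text{ independently}.
$$
The parameter $\beta$ is approximately the largest attainable logit. Put $L=\log V$, and let $V\to\infty$ with $d/L^3\to\infty$. Subtracting the mean row from an update changes no probability, so we consider centered updates and write
$$
s=\|\Delta\|_{\mathrm{op}}/\sqrt V,\qquad r=\max_i\|\Delta_i\|,\qquad D=D(\Delta).
$$
These are the sizes associated with Muon, RowNorm, and Hilbert distance. They satisfy $s\le r\le D\le2r$.

**Theorem 3.** *Each statement holds with probability tending to one, with error terms that do not depend on $\Delta$.*

*(a) Let $\beta\le\theta L$ for a fixed $\theta<1$. Simultaneously for all centered $\Delta$,*
$$
(1-o(1))\max\Bigl\{s^2,\frac{e^\beta r^2}{8L^2V}\Bigr\}\le F_W(\Delta)^2\le(1+o(1))\Bigl(s^2+\frac{L^3e^\beta r^2}{V}\Bigr).
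$$

*(b) Let $\beta=\theta L$ for a fixed $\theta>1$. There is $c_\theta>0$ such that $c_\theta r\le F_W(\Delta)\le r$ simultaneously for all centered $\Delta$. If $\Delta$ is chosen independently of $W$, then*
$$
\tfrac12\rho_\theta-o(r)\le F_W(\Delta)\le\tfrac12\rho_\theta+s+o(r),
$$
*where*
$$
\rho_\theta=\max\Bigl\{\sqrt{1-\theta^{-2}}\;r,\ \sqrt{(1-2\theta^{-2})_+}\;D\Bigr\}.
$$

Below the transition, the Fisher size of an update to one row is polynomially smaller than its Hilbert size. Above it, the two sizes are comparable for every update.

The terms of $\rho_\theta$ come from two kinds of input. Raising one token to compete with the rest of the vocabulary uses $\theta^{-2}$ of the squared norm of $h$. Raising two tokens uses $2\theta^{-2}$. The remaining norm can be aligned with the update. Since $D\le2r$, the first term is always the larger when $\theta\le\sqrt{7/3}$.

**Three optimizers solve one problem.** Consider maximizing $-\langle G,\Delta\rangle$ subject to $F_W(\Delta)\le1$, where $G\ne0$ and $\mathbf 1^\top G=0$. Call a direction *asymptotically optimal* if, with probability tending to one, a feasible multiple attains $1-o(1)$ of the optimal value.

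**Theorem 4.**

*(i) Let $\beta\le\theta L$ for a fixed $\theta<1$. Let $G=U\Sigma Q^\top$ be a compact SVD, where $G$ may depend on $W$. If the squared row norms of $U$ are uniformly $o(e^{-\beta}L^{-3})$, then the Muon direction $-UQ^\top$ is asymptotically optimal.*

*(ii) Let $\beta=\theta L$ for a fixed $\theta\in(1,\sqrt{7/3}\,]$. If $G$ is independent of $W$ and $\|\mathsf{RN}(G)\|_{\mathrm{op}}=o(\sqrt V)$, then the RowNorm direction $-\mathsf{RN}(G)$ is asymptotically optimal.*

*(iii) Let $\beta/L\to\infty$ and $\beta=o(\sqrt{dL})$. If $G$ is independent of $W$, then the exact Hilbert step is asymptotically optimal, and the optimal value is $(2+o(1))\Phi(G)$.*

Appendices A.3 and A.4 prove both theorems. On the RMS unit ball, weight variance $1/d^2$ gives $\beta=1$, which falls under (i). Variance $1/d$ gives $\beta=\sqrt d$, which falls under (iii).

## 5 The attention module

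We use the attention model of Somasundaram et al. (2026b). The weight is the product $M=W_QW_K^\top\in\mathbb R^{d\times d}$, with $d\ge2$. The scores are $h_i^\top Mh_j/\sqrt{d_h}$, where $h_1,\dots,h_T$ have norm at most $R$, and we take $n=T\ge3$. Their identity for the Hilbert size is
$$
\|\Delta\|_{\mathcal H}=\kappa\|\Delta\|_{\mathrm{op}},\qquad\kappa=2R^2/\sqrt{d_h}.
$$
Under the usual causal mask, query $i$ sees positions $j\le i$. We also consider the strict mask $j<i$, for queries $i\ge2$. The same identity holds for this mask.

**Every QK product has the discounted Hilbert geometry.** Since the keys are inputs, they can be chosen to produce ties. No separation hypothesis is needed.

**Theorem 5.** *Let $c=1$ for the strict mask and $c=\frac12$ for the usual mask. For all $M$ and $\Delta$, with $\mathcal N=\mathcal N_M(\Delta)$,*
$$
(1-o(1))\tanh(c\mathcal N/4)\le\mathrm{TV}_M(\Delta)\le(1+o(1))\tanh(\mathcal N/4),
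$$
$$
(1-o(1))\,c\mathcal N/2\le F_M(\Delta)\le(1+o(1))\,\mathcal N/2 .
$$
*The error terms depend only on $T$ and vanish as $T\to\infty$. For the usual mask, the constant $c=\frac12$ in the total variation bound cannot be increased.*

The proof rests on the following fact. Its limiting case $\ell=0$ is the distance formula of Magajna (1993) and Bhatia and Šemrl (1999).

**Lemma 6.** *For real $d\times d$ matrices $A,B$ and $\ell>0$, there are $x,y$ with $\|x\|\le1=\|y\|$ such that*
$$
|x^\top Ay|\le\ell,\qquad x^\top By=\min_\lambda\{\|B-\lambda A\|_{\mathrm{op}}+|\lambda|\ell\}.
$$

The lemma supplies two keys whose score gap is at most about $\log T$ and changes by about $\mathcal N$. Repeating the weaker key cancels the initial gap, so the whole change becomes visible in total variation. Appendix A.5 gives the details.

Theorem 5 allows any $\Delta$, including the second-order term $\Delta W_Q\Delta W_K^\top$. If we keep only first-order changes of the product, the admissible subspace still contains $M$. Equation 5 then holds with $\Phi$ equal to the value of the Compositional Muon problem at unit Hilbert radius. Up to the constants in Theorem 5, total variation and KL add only a temperature step of size $\varepsilon/\log T$ to that problem.

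## 6 Discussion

*Can a different metric remove the sensitivity to rare outcomes?* Suppose a trust region guarantees that at most $\delta<1/6$ of the probability moves on every admissible input. Under Theorem 2 or Theorem 5, it lies inside $\{\mathcal N_W\le C\delta\}$, however it was defined. An outcome that is rare on one input is competitive on another, and a worst-case constraint must cover both. Apart from temperature, larger steps require a smaller input set or an average over inputs.

**Limitations.** Our results concern one step and the full input ball, and we report no experiments. The constants in Theorem 2 are not optimized, and nearly duplicate token rows make $\gamma$ small. The independence assumption in Theorem 4(ii)–(iii) is an idealization that training need not preserve. We do not treat $\theta=1$ or identify the optimal direction for finite $\theta>\sqrt{7/3}$. Our attention model excludes rotary embeddings and query–key normalization.

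## 7 Related work

**Optimizers for softmax modules.** The closest work is Somasundaram et al. (2026a,b), from which we take the input sets, the Hilbert sizes, and the flow dual of the diameter problem. Ma et al. (2026) motivate the $2\to\infty$ norm for the head through a uniform total variation bound. These geometries do not depend on the current weights. Our lower bounds hold at given weights, and Theorem 3(a) shows that such lower bounds can fail. RowNorm appears in Pethick et al. (2025), and its projected form in Lau and Su (2026). Learning a scale separately is familiar from weight normalization (Salimans and Kingma, 2016).

**Geometry on probability distributions.** Natural gradient and TRPO average their constraints over inputs (Amari, 1998; Schulman et al., 2015). Qi et al. (2026) argue for total variation and KL constraints over probability ratios in reinforcement learning. Their constraints use observed inputs, so our worst-case converses do not apply. Proposition 1 refines Cohen and Fausti (2023) for temperature changes. The variance estimate in its proof is a crude form of a bound of Reeb and Wolf (2015). Scaling attention logits by $\log T$ was proposed by Chiang and Cholak (2022).

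**Geometry of token rows.** Demeter et al. (2020) observed that rows inside the convex hull limit token probabilities. Donoho and Tanner (2005) studied neighborliness of random polytopes. Our triangle argument is a quantitative version of the classical argument for indecomposability of polytopes (Shephard, 1963).

## 8 Conclusion

We determined the worst-case total variation and KL geometries of attention and, up to constants, of well-separated sharp LM heads. Both are Hilbert geometry with a discount on temperature. For Gaussian heads, lowering the logit scale turns the same KL problem first into RowNorm's and then into Muon's. The choice among these optimizers thus depends on how the logit scale compares with $\log V$.

## A Proofs

### A.1 Neighborly heads

We prove Theorem 2. Rescale so that $R=1$, write $D_0=D(W)$, and note that $\gamma\le1$. Suppose $\delta=\mathrm{TV}_W(\Delta)\le1/6$, and put $b=7\delta$. By convexity of $\operatorname{artanh}$ on $[0,\frac12]$,
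$$
\tanh(|y|/2)\le3\delta\quad\Longrightarrow\quad|y|\le12\operatorname{artanh}(\tfrac12)\,\delta\le b. \tag{6}
$$

**Ties control perpendicular components.** Fix $i\ne j$, and let $u\perp w_i-w_j$ with $\|u\|\le\gamma/3$. The input $h=\frac23h_{ij}+u$ lies in the unit ball. Its logits at $i$ and $j$ are equal and exceed all others by at least $\gamma D_0/3\ge\log V$. The pair therefore has probability at least $2/3$.

Let $y=(\Delta_i-\Delta_j)^\top h$. Conditional on the pair, the update moves probability $\frac12\tanh(|y|/2)$. Equations 2 and 6 give $|y|\le b$. Using both $u$ and $-u$, we obtain $|(\Delta_i-\Delta_j)^\top u|\le b$. Hence there are scalars $\lambda_{ij}=\lambda_{ji}$ with
$$
\Delta_i-\Delta_j=\lambda_{ij}(w_i-w_j)+e_{ij},\qquad\|e_{ij}\|\le\eta:=3b/\gamma.
$$

**Triangles control parallel components.** For distinct $i,j,k$, take the inner product of
$$
(\Delta_i-\Delta_j)-(\Delta_i-\Delta_k)=\Delta_k-\Delta_j
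$$
with $h_{jk}$. Since $(w_i-w_j)^\top h_{jk}=(w_i-w_k)^\top h_{jk}\le-\gamma D_0$, this gives
$$
|\lambda_{ij}-\lambda_{ik}|\le\frac{3\eta}{\gamma D_0}.
$$
Any two pairs are linked by at most two such comparisons. All the $\lambda_{ij}$ thus lie in an interval of length $6\eta/(\gamma D_0)$. Let $\lambda$ be its midpoint, and set $E=\Delta-\lambda W$. Then
$$
D(E)\le\eta+3\eta/\gamma\le12b/\gamma^2. \tag{7}
$$

**One token against the rest controls temperature.** Let $h_0=(h_{12}+h_{13})/2$. For $k\ne1$, the gaps $m_k=(w_1-w_k)^\top h_0$ lie in $[\gamma D_0/2,D_0]$. The sum $\sum_{k\ne1}e^{-tm_k}$ exceeds one at $t=0$ and is below one at $t=2/3$. Choose $t\in(0,2/3)$ where it equals one. Then $tD_0\ge\log(V-1)$, so
$$
tm_k\ge\tfrac\gamma2\log(V-1)\ge\tfrac\gamma4\log V.
$$
At the input $th_0$, token 1 has probability $\frac12$. The update changes each gap $tm_k$ by $\lambda tm_k$, plus an error of at most $\frac23D(E)$. The log odds of token 1 therefore change in magnitude by at least $\frac\gamma4|\lambda|\log V-\frac23D(E)$. By (6), they change by at most $b$. With (7), this gives $|\lambda|\log V\le36b/\gamma^3$.

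Adding (7) yields $\mathcal N_W(\Delta)\le48b/\gamma^3=336\delta/\gamma^3$. The bound for $F_W$ follows from (1). ∎

### A.2 The structure of a Gaussian head

Put $\omega=\sqrt{L/d}$. Suppose $\omega\to0$. Gaussian and chi-square tail bounds, with a union bound, give the following with probability tending to one:
$$
|v_i^\top v_j-\mathbf 1_{i=j}|\le C\omega\quad\text{for all }i,j. \tag{8}
$$
Likewise, for any family of at most $V^2$ unit vectors $u$ chosen independently of $W$,
$$
|v_k^\top u|\le C\omega\quad\text{for all }k\text{ and all }u\text{ in the family}. \tag{9}
$$
Under (8), $D(W)=(\sqrt2+o(1))\beta$. Let $h_{ij}$ be the normalized projection of $v_i+v_j$ onto $(v_i-v_j)^\perp$. Then $(v_i-v_k)^\top h_{ij}=1/\sqrt2+o(1)$ for $k\notin\{i,j\}$, so $W$ is $(\frac12-o(1))$-neighborly.

**Few logits are appreciable at any input.** A standard Gaussian $k\times d$ matrix has operator norm above $\sqrt d+\sqrt k+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=2\sqrt{kL}$ and a union bound over all $k$ and all sets of $k$ rows. With probability tending to one, every $k$ of the vectors $v_i$ form a matrix of norm at most $1+3\sqrt k\,\omega$. For every $\|h\|\le1$, the $k$th largest $|v_i^\top h|$ is then at most $k^{-1/2}+3\omega$.

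Now assume $d/L^3\to\infty$ and $\beta=O(L)$, so that $\beta\omega\to0$. Put $K=\lceil L^3\rceil$ and $z=Wh$. Call the $K$ tokens with largest $|z_i|$ the *spikes* $S$, and the others the *bulk* $B$. Uniformly in $h$,
$$
\max_{i\in B}|z_i|=o(1),\qquad\sum_{i\in B}e^{z_i}=(1+o(1))V. \tag{10}
$$
For a centered update, write $y=\Delta h$. Then $\sum_iy_i=0$, $|y_i|\le r$, and $\|y\|^2\le Vs^2$. Under $p=p_W(h)$, Equation 10 implies
$$
\mathbb E[y\mid B]=o(r),\qquad\mathbb E[y^2\mid B]\le(1+o(1))s^2. \tag{11}
$$
Finally, writing the variance as half the expected squared difference of two independent copies gives, for disjoint $A,A'$,
$$
\operatorname{Var}_p(y)\ge p(A)p(A')\bigl(\mathbb E[y\mid A]-\mathbb E[y\mid A']\bigr)^2. \tag{12}
$$

### A.3 The transition

We prove Theorem 3 on the events of Appendix A.2, writing $F=F_W(\Delta)$. We may assume $r>0$.

**Below the transition.** Every logit is at most $\beta+o(1)$. The spikes have total weight at most $(1+o(1))Ke^\beta=o(V)$. Consequently, $p_i=(1+o(1))e^{z_i}/V$ for all $i$, and $p(S)=o(1)$. Bounding the variance by $\mathbb Ey^2$ and splitting over $B$ and $S$ proves the upper bound in (a).

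For the lower bounds, Cauchy–Schwarz and $\sum_iy_i=0$ give
$$
\Bigl(\sum_Sp_iy_i\Bigr)^2\le p(S)\,\mathbb Ey^2,
\qquad
\sum_Bp_iy_i=\sum_B\Bigl(p_i-\frac1V\Bigr)y_i-\frac1V\sum_Sy_i=o(s).
$$
Thus, at every input,
$$
F^2\ge(1-o(1))\frac1V\sum_ie^{z_i}y_i^2-o(s^2). \tag{13}
$$
Average (13) over $\pm h$, where $h$ is a leading right singular vector of $\Delta$. Since $\cosh z_i\ge1$, we obtain $F^2\ge(1-o(1))s^2$. The last term of (13) is therefore $o(F^2)$.

Next choose $i$ with $\|\Delta_i\|=r$, and consider
$$
h_\pm=\Bigl(1-\frac1L\Bigr)\frac{v_i}{\|v_i\|}\pm\frac{\Delta_i}{Lr}.
$$
One sign gives $|y_i|\ge r/L$, and both give $z_i\ge\beta-2-o(1)$. Since $e^2<8$, Equation 13 completes (a).

**A uniform bound above the transition.** Let $\theta>1$ and $\eta=\frac12\min\{\theta^{-1},\sqrt{1-\theta^{-2}}\}$. Choose $i$ with $\|\Delta_i\|=r$. Write $\Delta_i/r=\alpha v_i/\|v_i\|+u$ with $u\perp v_i$, so that $\|u\|^2=1-\alpha^2$. For large $V$, the inputs
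$$
h_\pm=\frac{v_i}{\theta\|v_i\|^2}\pm\eta u
$$
lie in the unit ball. They give $z_i=L$ and $z_k\le L/2+o(1)$ for $k\ne i$. Hence $p_i$ and $p(B)$ both tend to $\frac12$. For one sign,
$$
\frac{|y_i|}r=\frac{|\alpha|}{\theta\|v_i\|}+\eta(1-\alpha^2)\ge\eta.
$$
Equations 11 and 12 give $F\ge(\eta/2-o(1))r$. Also $F\le D/2\le r$, which proves the first assertion of (b).

**Probing a fixed direction.** Let $u$ be a unit vector satisfying (9). We claim that every centered $\Delta$, even one depending on $W$, satisfies
$$
\sqrt{1-\theta^{-2}}\,|\Delta_i^\top u|\le2F+o(r), \tag{14}
$$
$$
\sqrt{(1-2\theta^{-2})_+}\,|(\Delta_i-\Delta_j)^\top u|\le2F+o(r). \tag{15}
$$

For (14), use $h_\pm=v_i/\theta\pm au$, with $a=\sqrt{1-\theta^{-2}}-o(1)$ chosen to make both inputs admissible. Then $z_i=L+o(1)$ and all other logits are $o(1)$. Thus $p_i$ and $p(B)$ tend to $\frac12$. One sign gives $|y_i|\ge a|\Delta_i^\top u|$, and (11) and (12) apply.

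For (15), assume $\theta>\sqrt2$ and $i\ne j$. Use
$$
h_\pm=(\theta^{-1}+L^{-1/2})(v_i+v_j)\pm au,\qquad a=\sqrt{1-2\theta^{-2}}-o(1).
$$
Now $z_i$ and $z_j$ equal $L+\theta\sqrt L+o(1)$, and the other logits are $o(1)$. Thus $p_i$ and $p_j$ tend to $\frac12$. One sign gives $|y_i-y_j|\ge a|(\Delta_i-\Delta_j)^\top u|$, and (12) applies.

If $\Delta$ is independent of $W$, its normalized nonzero rows and row differences satisfy (9). Taking $u$ along a longest row and along a longest difference gives $F\ge\rho_\theta/2-o(r)$.

**The matching upper bound.** For such $\Delta$, Equation 9 gives $\Delta_i^\top v_k=o(r)$ for all $i,k$. Fix any input, and call $i$ *high* if $z_i\ge L-\sqrt L$. The spikes that are not high have total probability $O(Ke^{-\sqrt L})=o(1)$.

Let $y'$ equal $y$ on high tokens and zero elsewhere. By (11), $y-y'$ has $L^2(p)$ norm at most $s+o(r)$.

If $i$ is high, the component of $h$ along $v_i$ has length at least $1/\theta-o(1)$ and contributes $o(r)$ to $y_i$. Therefore
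$$
|y_i|\le\sqrt{1-\theta^{-2}}\,r+o(r).
$$
If distinct $i,j$ are high, the component along $v_i+v_j$ has length at least $\sqrt2/\theta-o(1)$. The same reasoning gives
$$
|y_i-y_j|\le\sqrt{(1-2\theta^{-2})_+}\,D+o(r).
$$
Thus $\operatorname{osc}(y')\le\rho_\theta+o(r)$. The standard deviation of $y$ is at most $\rho_\theta/2+s+o(r)$, as required. ∎

### A.4 Optimality of the three directions

We prove Theorem 4. Centering an update changes neither the objective nor the constraint, so all updates below are centered.

**Muon.** By Theorem 3(a), every feasible update has $\|\Delta\|_{\mathrm{op}}\le(1+o(1))\sqrt V$. Its decrease is at most $(1+o(1))\sqrt V\operatorname{tr}\Sigma$. The update $-\sqrt V\,UQ^\top$ is centered because $\mathbf 1^\top G=0$. It has $s=1$ and $r^2=o(Ve^{-\beta}L^{-3})$, so $F\le1+o(1)$. Its decrease is $\sqrt V\operatorname{tr}\Sigma$.

**RowNorm.** Put $a=\sqrt{1-\theta^{-2}}$. By Theorem 3(b), every feasible update has $r=O(1)$. The normalized nonzero gradient rows $g_i/\|g_i\|$ satisfy (9). Applying (14) to each gives
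$$
-\langle G,\Delta\rangle\le(2/a+o(1))\sum_i\|g_i\|.
$$
The mean row of $\mathsf{RN}(G)$ has norm at most $\|\mathsf{RN}(G)\|_{\mathrm{op}}/\sqrt V=o(1)$. The centered version of $-(2/a)\mathsf{RN}(G)$ therefore has $r\le2/a+o(1)$ and $s=o(1)$. It is independent of $W$, and $\rho_\theta=ar$ in the stated range. Theorem 3(b) gives $F\le1+o(1)$, while its decrease is $(2/a)\sum_i\|g_i\|$.

**The Hilbert step.** Since $F\le D/2$, the Hilbert step of diameter 2 is feasible and achieves $2\Phi(G)$.

Conversely, let $F\le1$. Theorem 2 applies with $\gamma=1/3$ and gives
$$
\Delta=\lambda W+E,\qquad D(E)=O(1),\qquad|\lambda|=O(1/L).
$$
In particular, $D(\Delta)=O(1+\beta/L)$.

The flow duality of Somasundaram et al. (2026b, Appendix A.3) supplies vectors $\varphi_{ij}$, depending only on $G$, such that
$$
\langle G,\Delta\rangle=\sum_{i<j}\varphi_{ij}^\top(\Delta_i-\Delta_j)\ \text{ for all }\Delta,
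\qquad
\sum_{i<j}\|\varphi_{ij}\|=\Phi(G).
$$
For a nonzero flow, let $u=\varphi_{ij}/\|\varphi_{ij}\|$. These directions satisfy (9). The projection $u'$ of $u$ onto $(w_i-w_j)^\perp$ thus has $\|u-u'\|=O(\omega)$ and $|v_k^\top u'|=O(\omega)$ for all $k$.

Set $\eta=\sqrt{L/\beta}+\sqrt\omega=o(1)$, and use the inputs $h_\pm=\eta h_{ij}\pm(1-\eta)u'$. Tokens $i$ and $j$ tie. For large $V$, they lead all others by at least $\beta(\eta/3-O(\omega))\ge2L$. Hence $p_i=p_j=\frac12-o(1)$, and (12) at the two inputs gives $|(\Delta_i-\Delta_j)^\top u'|\le2+o(1)$.

Replacing $u'$ by $u$ costs at most
$$
O(\omega)D(\Delta)=O\bigl(\omega+\beta/\sqrt{dL}\bigr)=o(1).
$$
These errors are uniform over pairs. Summing against the flow yields $-\langle G,\Delta\rangle\le(2+o(1))\Phi(G)$. ∎

### A.5 Attention

**Proof of Lemma 6.** Let $\lambda$ be a minimizer and put $C=B-\lambda A$. Optimality gives a subgradient $Z$ of the operator norm at $C$ and a number $\tau\in[-1,1]$ such that
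$$
\langle Z,A\rangle=\ell\tau,\qquad\lambda\tau=|\lambda|.
$$

If $C=0$, then $Z$ has nuclear norm at most one, so $|\ell\tau|\le\|A\|_{\mathrm{op}}$. A leading singular pair of $A$, with its left vector rescaled, gives $x^\top Ay=\ell\tau$.

If $C\ne0$, then $Z$ is a convex combination of matrices $xy^\top$, where $y$ is a unit vector in the leading right singular subspace of $C$ and $x=Cy/\|C\|_{\mathrm{op}}$ (Watson, 1992). On this subspace, $x^\top Ay$ is a quadratic form in $y$. Its values on the unit sphere form an interval, so one such pair has $x^\top Ay=\ell\tau$.

In both cases, $x^\top Cy=\|C\|_{\mathrm{op}}$. Therefore $x^\top By=\|C\|_{\mathrm{op}}+|\lambda|\ell$. ∎

**Upper bounds in Theorem 5.** In this subsection, let $L=\log T$. If $\mathcal N\le\sqrt L$, the inequality $\tanh(\mathcal N/4)\ge\mathcal N/(4+\mathcal N)$ shows that the error in Proposition 1 is $o(1)\tanh(\mathcal N/4)$. Otherwise, $\tanh(\mathcal N/4)=1-o(1)$, and we use $\mathrm{TV}\le1$. The bound for $F_M$ is immediate from Proposition 1.

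**Choosing the query and keys.** Take $T$ large and $\mathcal N>0$. Put
$$
\ell=L-3\log L,\qquad b=\min\{\ell\mathcal N/L,\ 2\log L\},\qquad m=\lceil L\rceil.
$$
Apply Lemma 6 to $\kappa M$ and $\kappa\Delta$. Its minimum is at least $\ell\mathcal N/L$. After shrinking $x$, we have
$$
a:=\kappa x^\top My\in[-\ell,\ell],\qquad\kappa x^\top\Delta y=b.
$$

For the strict mask, use the query $Rx$ and the keys $\pm Ry$.

For the usual mask, put $g=M^\top x$ and choose a unit vector $v\perp y$ maximizing $g^\top v$. Use the query $Rx/\sqrt2$ and the keys $R(v\pm y)/\sqrt2$. Since
$$
g^\top v+|g^\top y|\ge\|g\|\ge x^\top Mx,
$$
the higher-scoring key scores at least as much as the query's own position.

In either case, the score gap between the two keys is $ca$ before the update and $c(a+b)$ afterward.

**Choosing the multiplicities.** Let $t=-c(a+b/2)$, so that $e^{|t|}\le T/L^2$. Assign the multiplicities $m$ and $\lceil me^{|t|}\rceil$ to the two keys, in the order that gives
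$$
\log(k_+/k_-)=t+\xi,\qquad|\xi|\le1/m.
$$
For large $T$, we have $k_++k_-\le T-1$. Place these copies first and the query immediately after them.

Conditional on the copies, the log odds of the plus group move from $\xi-cb/2$ to $\xi+cb/2$. Before the update, the query's own position has probability at most $1/(m+1)$ under the usual mask and zero under the strict mask. Equations 2 and 3 give
$$
\mathrm{TV}_M(\Delta)\ge\frac m{m+1}\cdot\frac{\tanh(cb/4)}{\cosh(1/m)}\ge(1-o(1))\tanh(c\mathcal N/4).
$$
The last step uses concavity of $\tanh$ when $b=\ell\mathcal N/L$, and $\tanh(cb/4)\to1$ when $b=2\log L$. The error does not depend on $\Delta$, so (1) gives the lower bound for $F_M$.

**The factor of two is necessary.** Under the usual mask, take $d=d_h=2$, $M=\beta I$, and $\Delta=\varepsilon J$, where $J$ is rotation by a right angle. Then $\|\Delta-\lambda M\|_{\mathrm{op}}=\sqrt{\varepsilon^2+\lambda^2\beta^2}$, so $\mathcal N=\kappa\varepsilon$.

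Fix $T$ and let $\beta\to\infty$. For a query $h$, keys $y$ with $h^\top y<\|h\|^2-\beta^{-1/2}$ score far below the query's own position. Their total probability tends to zero uniformly, both before and after the update. Every other key satisfies
$$
(h^\top Jy)^2=\|h\|^2\|y\|^2-(h^\top y)^2\le R^2\|h\|^2-\|h\|^4+o(1)\le R^4/4+o(1).
$$
Among these keys, the score changes have oscillation at most $\kappa\varepsilon/2+o(1)$. Hence, for every $T$,
$$
\limsup_{\beta\to\infty}\mathrm{TV}_M(\Delta)\le\tanh(\mathcal N/8).
$$
This rules out every $c>\frac12$ and completes the proof of Theorem 5. ∎
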